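\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TOL}{\mathit{TOL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dft}{def}

\title{\LARGE\bf Simulation-based optimisation in polylogarithmically many steps:
bounded analytic gradient flows in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based optimisation leaves the choice of step sizes to an adaptive solver for ordinary differential equations (ODEs). If parameters are not identifiable, the simulated flow can be stiff and can converge very slowly, so the approach is efficient only if a long time interval $[0,T]$ can be crossed in few steps. We prove that this is possible for every real-analytic gradient flow on a compact set. Each trajectory is covered by $O(\log^c T)$ discs of bounded analyticity in complex time, where $c$ depends only on the dimension. An implicit variable-order method attains any prescribed defect $\varepsilon$ in $O(\log^cT)$ steps. For polynomial objectives in fixed dimension, its bit complexity is polynomial in the degree, the coefficient size, $\log T$ and $\log(1/\varepsilon)$. No convexity, identifiability or separation of time scales is assumed. For the steady state constrained optimiser of Fiedler, Theis and Hasenauer, started near a stable steady state manifold, we obtain piecewise polynomial approximations of polylogarithmic size, uniformly in all sufficiently large retraction factors.
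\end{abstract}

\section{Introduction}

The parameters $\theta\in\R^n$ of an ODE model $\dot x=f(\theta,x)$ are frequently fitted to data recorded at equilibrium. This leads to the problem
\[
\min_{\theta,x}\;J(\theta,x)\qquad\text{s.t.}\qquad f(\theta,x)=0 .
\]
Fiedler, Theis and Hasenauer~\cite{FTH} proposed to solve it by passing the system
\begin{equation}
\frac{d\theta}{dt}=-\nabla_\theta J-\hat S^T\nabla_xJ,\qquad
\frac{dx}{dt}=\hat S\,\frac{d\theta}{dt}+\lambda f,\qquad
\hat S=-(\nabla_xf)^{+}\nabla_\theta f,
\label{eq:optimiser}
\end{equation}
to an adaptive stiff solver. The term $\lambda f$ retracts the state to a manifold $x=x_s(\theta)$ of stable steady states. On this manifold, \eqref{eq:optimiser} is the gradient flow
\begin{equation}
\theta'=-\nabla V(\theta),\qquad V(\theta)=J(\theta,x_s(\theta)).
\label{eq:flow}
\end{equation}
In~\cite{FTH}, as in earlier work on ODE-based optimisation~\cite{BB}, the good performance is an empirical finding. Non-identifiability and the stiffness caused by $\lambda$ are left there as open issues. Both bear on the cost of the simulation. At a degenerate minimum, the time $T$ needed to reach a tolerance $\TOL$ can be a power of $1/\TOL$, while fast modes persist along curved valleys. The underlying question is whether a solver can always cross $[0,T]$ in far fewer than $T$ steps.

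Several lines of work address parts of this question. Sharper stability results for~\eqref{eq:optimiser} were obtained by Picallo, Bolognani and D\"orfler~\cite{PBD}. At general degenerate analytic minima, the established rates of proximal and regularised Newton methods are sublinear~\cite{AB,ZWL}. Algebraic algorithms find critical points of polynomials quickly in fixed dimension~\cite{BPR}, but they do not follow the flow. The complexity of adaptive solvers with defect control was studied in~\cite{ISC}. Variable-order Taylor methods solve polynomial ODEs at a cost polynomial in the number of digits, but their bounds grow at least linearly with $T$~\cite{PG}. For linear parabolic problems, geometrically graded time steps succeed because solutions are analytic in a sector of complex time~\cite{SS}. We are not aware of a substitute for this sector for general nonlinear gradient flows.

On the geometric side, bounded trajectories of analytic gradients have finite length~\cite{Loj}, with explicit bounds for polynomials~\cite{DK}, and they have limiting secants~\cite{KMP}. Their non-oscillation is the subject of two recent preprints~\cite{NO1,NO2}. Finiteness of the number of intersections with each fixed set is not enough for a complexity estimate. One needs a bound that is polynomial in the degree of the set, uniform in the trajectory and stable under numerical errors. We prove such a bound for oscillations above a given resolution. The idea of using normal coordinates along a graph, away from a lower-dimensional exceptional set, appears in~\cite{NO1}. No result of these preprints is used.

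We measure the accuracy of a Lipschitz curve $\theta$ by its \emph{defect}, or backward error,
\[
\dft(\theta)=\operatorname*{ess\,sup}_t\|\theta'(t)+\nabla V(\theta(t))\| .
\]
Let $V$ be real analytic near a compact set $K\subset\R^n$. With an exponent $c$ depending only on $n$, we show the following.
\begin{itemize}
\item Along every trajectory in $K$, the radius $R(t)$ of bounded analyticity in time satisfies $\int_0^Tdt/R(t)=O(\log^cT)$, uniformly in the trajectory (Theorem~\ref{thm:radius}).
\item An implicit Taylor method reaches time $T$, or leaves $K$, in $O(\log^cT)$ steps with any prescribed defect (Theorem~\ref{thm:steps}). For polynomial $V$ and fixed $n$ it runs in polynomial time, with $T$ given in binary (Corollary~\ref{cor:bit}).
\item Solutions of~\eqref{eq:optimiser} with $\theta\in K$ that start near a stable manifold are approximated by polylogarithmically many polynomial pieces, uniformly in all large $\lambda$ (Theorem~\ref{thm:retraction}).
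\end{itemize}
Two examples show that one factor $\log T$ is necessary and that descent without gradient structure is not sufficient.

\section{Geometry of gradient trajectories}

In this section we bound the variation of semialgebraic functions along approximate trajectories of a polynomial gradient. Here $C$ and $c$ denote constants that depend only on $n$. A \emph{dyadic} number is an integer power of two.

\subsection{Semialgebraic tools.}

A set has \emph{complexity} at most $D$ if it is described by sign conditions on at most $D$ real polynomials of degree at most $D$. The complexity of a function is that of its graph. Fix $D\ge2$, and call a quantity \emph{moderate} if it is at most $D^c$.

The number of variables will always be bounded in terms of $n$. Quantifier elimination and cylindrical decomposition then have polynomial bounds~\cite[Chapters 5, 11 and 14]{BPR}. We use them in the following form.
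\begin{itemize}
\item Moderate complexity is preserved by Boolean combinations of moderately many sets and by first-order formulas of bounded length. This covers closures, derivatives, distances and semialgebraic choice.
\item A set of moderate complexity has a cylindrical decomposition into moderately many cells of moderate complexity.
\item A function of moderate complexity on an open subset of $\R^m$ is $C^2$ outside a closed set of moderate complexity and dimension less than $m$. If $m=1$, it has moderately many intervals of monotonicity.
\end{itemize}
A closed set as in the last item is called \emph{exceptional}. In the next four lemmas, all given and all constructed sets and functions are semialgebraic of moderate complexity. The first lemma is a form of Yomdin's quantitative Sard theorem~\cite{Yom83}.

\begin{lemma}\label{lem:sard}
Let $W:\Omega\times\R^l\to\R$ be $C^1$ in its second argument $z$, and let $r,\mu>0$. There are a moderate $M$ and moderately many functions $w_i$ on $\Omega$, with $w_i(b)\in\{W(b,z):\|z\|\le2r\}$, such that
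\[
\|z\|\le2r,\quad\|\nabla_zW(b,z)\|\le\mu\qquad\Longrightarrow\qquad\min_i|W(b,z)-w_i(b)|\le Mr\mu .
\]
\end{lemma}
\begin{proof}
Let $Y_b$ be the compact set of values $W(b,z)$ at points satisfying the two conditions. For $v\in Y_b$ choose such a point $z(v)$ semialgebraically. Outside finitely many $v$ we have $1=\nabla_zW\cdot dz/dv\le\mu\|dz/dv\|$. Each coordinate of $z(v)$ is bounded by $2r$ and has moderately many intervals of monotonicity. Hence $Y_b$ has measure at most $Mr\mu$. Take a cylindrical decomposition of $\{(b,v):v\in Y_b\}$, and let the $w_i$ be its sections, extended by $W(b,0)$ outside their base cells. Their values include the endpoints of all components of $Y_b$.
\end{proof}

The second lemma controls the derivative of a family with respect to $b$ by functions of $b$ alone.

\begin{lemma}\label{lem:base}
Let $\Omega\subset\R^m$ be open, and let $\psi(b,\zeta)$ be $C^1$ near a set $X\subset\Omega\times\R^l$ on which $|\psi|\le1$ and $\|\zeta\|\le1$. Suppose that $\nabla_b\psi$ is bounded on each fibre of $X$ over $\Omega$. Then there are $m(l+1)$ functions $q:\Omega\to[-1,1]$ such that, for $b$ outside an exceptional set,
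\[
|\nabla_b\psi\cdot v|\le2\,(1+\|\nabla_\zeta\psi\|)\sum_q|\nabla q(b)\cdot v|\qquad\text{for all }(b,\zeta)\in X,\ v\in\R^m .
\]
\end{lemma}
\begin{proof}
For fixed $b$, the vectors $u(\zeta)=\nabla_b\psi/(1+\|\nabla_\zeta\psi\|)$ with $(b,\zeta)\in X$ form a bounded set. Let $k(b)\le m$ be the dimension of its span. Choose $\zeta_1(b),\dots,\zeta_k(b)$ semialgebraically so that the $k$-dimensional volume spanned by the $u(\zeta_i)$ is at least half of its supremum. By Cramer's rule, every $u(\zeta)$ is a combination of the $u(\zeta_i)$ with coefficients of modulus at most $2$. Outside an exceptional set, $k$ is locally constant and the $\zeta_i$ are $C^1$. There the chain rule gives
\[
|u(\zeta_i)\cdot v|\le\bigl|\nabla[\psi(b,\zeta_i(b))]\cdot v\bigr|+\|\nabla\zeta_i\,v\| .
\]
Take for $q$ the functions $\psi(b,\zeta_i(b))$ and the coordinates of $\zeta_i$, extended by zero where $i>k(b)$.
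\end{proof}

Estimates of the next type go back to~\cite{KP}.

\begin{lemma}\label{lem:gradient}
Let $\Omega\subset\R^m$ be an open subset of the ball of radius $5$, let $q:\Omega\to[-1,1]$ be $C^1$, and let $e^{-D}\le r_0\le1$. There is an exceptional set $Y\supset\partial\Omega$ such that $\|\nabla q(b)\|\le8/\dist(b,Y)$ whenever $b\in\Omega$ and $\dist(b,Y)\ge r_0$.
\end{lemma}
\begin{proof}
Let $Y$ consist of $\partial\Omega$ and the boundaries of the sets $\{\|\nabla q\|>1/\rho\}$ for dyadic $\rho\in[r_0/8,5]$. Given $b$, choose $\rho$ with $\dist(b,Y)/8<\rho\le\dist(b,Y)/4$. On the ball of radius $3\rho$ about $b$, the function $q+\|\cdot-b\|/\rho$ has an interior minimum, at which $\|\nabla q\|\le1/\rho$. The ball is connected and misses $Y$, so this bound holds on the whole ball.
\end{proof}

The last lemma is a standard ingredient of analytic parametrisation, compare~\cite{Yom08}.

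\begin{lemma}\label{lem:algebraic}
For $q:\R\to\R$ there are a set $\Sigma\subset\R$ of moderate size and a moderate $M$ with the following property. If $0<\rho\le\dist(t_0,\Sigma)$, then $q$ extends holomorphically to the disc $|t-t_0|\le\rho/2$ and satisfies $|q'|\le M|q|/\rho$ there.
\end{lemma}
\begin{proof}
On each of moderately many intervals, $q$ is zero or a continuous root of an irreducible polynomial $P(t,q)$ of moderate degree with $P(t,0)\not\equiv0$. Let $\Sigma$ contain the endpoints of the intervals. Add the real parts of the zeros of $P(t,0)$, of the leading coefficient and of the discriminant. Then a nonconstant $q$ extends without zeros to $|t-t_0|<\rho$ and takes each value at most $\deg P$ times there. Let $|t-t_0|\le\rho/2$. By Bloch's theorem, the image of $\log q$ contains a disc of radius $\rho|q'(t)/q(t)|/C$. That disc cannot contain $\deg P+1$ points congruent modulo $2\pi i$, which proves the bound.
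\end{proof}

\subsection{Variation along approximate trajectories.}

\begin{assumption}\label{ass:poly}
The numbers $T\ge1$ and $r_0\in(0,1]$ satisfy $\log(T/r_0)\le D$. The function $V$ is a polynomial of degree at most $D$ with $\|\nabla V\|\le2^D$ on the unit ball. The Lipschitz curve $\theta$ lies in the unit ball, is defined on a compact interval of length at most $T$, and has $\dft(\theta)\le r_0/T$.
\end{assumption}

\begin{theorem}\label{thm:variation}
Let Assumption~\ref{ass:poly} hold. Let $O\subset\R^n$ be open, and let $\varphi:O\to[-1,1]$ be a $C^1$ function of complexity at most $D$ with $\|\nabla\varphi\|\le1/r_0$. Then
\[
\int_{\{t:\,\theta(t)\in O\}}\Bigl|\frac{d}{dt}\varphi(\theta(t))\Bigr|\,dt\le D^c .
\]
\end{theorem}

The proof is an induction on the dimension of a set $Z$ near which $\varphi$ varies. Motion along $Z$ is controlled by the induction hypothesis. Motion normal to $Z$ is again a gradient flow, up to a small forcing, and is controlled by an energy estimate. This estimate requires an $L^2$ bound on the tangential motion, so we prove a stronger statement.

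\begin{proof}
For a bounded measurable function $g\ge0$ of time, let $\cN(g)$ be the least number of intervals $I$ in a partition with
\[
|I|\int_Ig^2\,dt\le1\quad\text{for each }I.
\]
Then $\int g\le\cN(g)$, and $\cN$ is monotone in $g$. Taking common refinements and subdividing into equal parts gives
\[
\cN(Mg)\le\lceil M^2\rceil\,\cN(g),\qquad\cN(g_1+\dots+g_k)\le k^2\sum_i\cN(g_i).
\]
So moderate values of $\cN$ are preserved by moderate multiples and by sums of moderately many terms.

For a locally Lipschitz $\varphi:O\to[-1,1]$, put $g_\varphi=|(\varphi\circ\theta)'|$ where $\theta\in O$, and $g_\varphi=0$ elsewhere. Let $\varphi$ and $Z\subset\R^n$ have moderate complexity, with $\dim Z\le m\le n-1$. We claim that $\cN(g_\varphi)$ is moderate in each of the following situations.
\begin{itemize}
\item[$(P_m)$] For some $r\in[r_0,4]$, we have $O\subset\{\dist(\cdot,Z)<r\}$ and $\|\nabla\varphi\|\le1/r$ almost everywhere.
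\item[$(P_m^*)$] For some moderate $M\ge1$, we have $\|\nabla\varphi\|\le M/(r_0+\dist(\cdot,Z))$ almost everywhere.
\end{itemize}
The claim $(P_m)$ implies $(P_m^*)$. Indeed, add the origin to $Z$ and apply $(P_m)$ to $\varphi/(4M)$ on the sets $O\cap\{r/4<r_0+\dist(\cdot,Z)<r\}$, for dyadic $r\in[r_0,4]$. The theorem follows from $(P_{n-1}^*)$, with $Z$ given by Lemma~\ref{lem:gradient} for the restriction of $\varphi$ to the open ball of radius $2$.

We now prove $(P_m)$, assuming $(P_{m-1})$ if $m\ge1$.

\medskip\noindent
\emph{(i) Reduction to a graph.}
Only the part of $Z$ in the ball of radius $5$ matters. Every $m$-plane is a graph of slope at most $C$ over some coordinate plane. Hence $Z$ is the union of a set of lower dimension and moderately many graphs, each of which, after a permutation of coordinates, is parametrised by
\[
\gamma(b)=(b,F(b)),\qquad b\in\Omega\subset\R^m\text{ open},\qquad F\in C^2,\quad\|\nabla F\|\le C .
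\]
By restricting $\varphi$ to the $r$-neighbourhoods of these pieces, we may assume $Z=\gamma(\Omega)$. Let the columns of $Q(b)$ be the orthonormal frame of the normal space given by the Gram--Schmidt process, and put
\[
W(b,z)=V(\gamma(b)+Q(b)z),\qquad z\in\R^{n-m}.
\]
If $m=0$, then $Z$ is a point and $Q$ is the identity. In that case there are no functions $q$ below, step (iii) is omitted, and step (iv) is read with $\mathcal C=\R^n$ and $\omega=1/T$.

\medskip\noindent
\emph{(ii) Functions on the base.}
For each dyadic $\mu\in[r/T,2^{D+2}]$, let $w_{\mu,i}$ be the functions of Lemma~\ref{lem:sard}. After removing an exceptional set, they are $C^1$. By polynomial growth, $|W-w_{\mu,i}|\le C^D$ for $\|z\|\le16$. We collect the following functions $q:\Omega\to[-1,1]$:
\begin{itemize}
\item[(a)] the entries of $Q$ and of $\nabla F/C$;
\item[(b)] those given by Lemma~\ref{lem:base} for $\psi=(W(b,\rho\zeta)-w_{\mu,i}(b))/A$ on $\{|\psi|\le1,\ \|\zeta\|\le1\}$, for all $\mu$ and $i$, all dyadic $\rho\in[r,16]$ and all dyadic $A\in[r^2/T,2C^D]$;
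\item[(c)] those given by Lemma~\ref{lem:base} for $\psi=\varphi(\gamma(b)+rQ(b)\zeta)$, on the set where $\|\zeta\|\le1$ and $\varphi$ is $C^1$ near its argument.
\end{itemize}
There are moderately many. Remove from $\Omega$ all exceptional sets met so far and those on which some $q$ is not $C^1$. Then remove the sets given by Lemma~\ref{lem:gradient} for each $q$. Call the remaining open set $\Omega'$, and put
\[
\ell(b)=\dist(b,\R^m\setminus\Omega'),\qquad Z'=\overline Z\setminus\gamma(\Omega').
\]
Then $\dim Z'<m$, and
\begin{equation}
\|\nabla q(b)\|+\|\nabla^2F(b)\|\le C/\ell(b)\ \text{ if }\ell(b)\ge r,\qquad\dist(\gamma(b),Z')\le C\ell(b)\ \text{ for }b\in\Omega.
\label{eq:whitney}
\end{equation}
The second bound follows by lifting the segment from $b$ to a nearest point outside $\Omega'$.

\medskip\noindent
\emph{(iii) Normal coordinates.}
For $y=(y_1,y_2)\in\R^m\times\R^{n-m}$ define
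\[
\kappa(y)=\frac{r+\|y_2-F(y_1)\|}{\ell(y_1)}\quad\text{if }y_1\in\Omega',\qquad\kappa(y)=\infty\quad\text{otherwise}.
\]
This map into $(0,\infty]$ is continuous. Let $\mathcal C=\{\kappa<\alpha\}$ for a small constant $\alpha=\alpha(n)$, and let $y\in\mathcal C$. Any point $\gamma(b)$ at least as close to $y$ as $\gamma(y_1)$ has $\|b-y_1\|<\alpha\ell(y_1)$. On this ball, \eqref{eq:whitney} gives $\|y_2-F(b)\|\,\|\nabla^2F(b)\|\le C\alpha$. So the Hessian of $b\mapsto\|y-\gamma(b)\|^2$ is at least the identity there. Consequently $y$ has a unique nearest point $\gamma(\pi(y))$ in $Z$, the map $\pi$ is $C^1$ with $\|\nabla\pi\|\le C$, and
\[
y=\gamma(\pi(y))+Q(\pi(y))\,z(y),\qquad\|z(y)\|=\dist(y,Z).
\]
On $\mathcal C$ we have $r+\dist(y,Z')\le C\ell(y_1)$, and the gradients of $\kappa$ and of all $q\circ\pi$ are at most $C/\ell(y_1)$. Thus $(P_{m-1}^*)$ applies to these functions on $\mathcal C$, and $\cN(\omega)$ is moderate for
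\[
\omega=\frac1T+g_{\kappa|_{\mathcal C}}+\sum_qg_{q\circ\pi}.
\]

Next let $y\in O$ with $\kappa(y)>\alpha/4$, and choose $b$ with $\|y-\gamma(b)\|<r$. If $\ell(b)/r$ exceeded a large constant, we would have $\kappa(y)\le Cr/(\ell(b)-r)\le\alpha/4$. Hence $\dist(y,Z')\le Cr$ by~\eqref{eq:whitney}. So $(P_{m-1}^*)$ also applies to the restriction of $\varphi$ to $O\cap\{\kappa>\alpha/4\}$.

\medskip\noindent
\emph{(iv) Time windows.}
Split time into moderately many windows $I$ with
\begin{equation}
|I|\int_I\omega^2\le\beta^2,\qquad\text{and hence}\qquad\int_I\omega\le\beta,
\label{eq:window}
\end{equation}
where the constant $\beta$ is at most $1/100$ and at most $\alpha/4$. If $\kappa(\theta)<\alpha/2$ at one time in $I$, then $\theta\in\mathcal C$ throughout $I$. All other windows are covered by the end of step (iii). So fix a window with $\theta(I)\subset\mathcal C$, and write
\[
b=\pi(\theta),\qquad z=z(\theta),\qquad G=\nabla_zW(b,z)=Q(b)^T\nabla V(\theta).
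\]
Differentiate $\theta=\gamma(b)+Q(b)z$ and multiply by $Q^T$. Since $Q^T\nabla\gamma=0$, we obtain
\begin{equation}
z'=-G+a,\qquad\|a\|\le\omega\,(r+\|z\|).
\label{eq:normal}
\end{equation}
By (c), at almost every point of $O\cap\mathcal C$ and for every vector $v$,
\[
|\nabla\varphi\cdot v|\le\|\nabla z\,v\|/r+4\sum_q|\nabla(q\circ\pi)\cdot v| .
\]
The right side is continuous, so it bounds the directional Dini derivatives of the locally Lipschitz function $\varphi$ at every point of $O\cap\mathcal C$. Therefore
\[
g_\varphi\le g+6\omega\quad\text{on }I,\qquad\text{where }g=\mathbf 1_{\{\|z\|\le r\}}\|G\|/r .
\]
It remains to show that $\cN(g)$ is moderate on $I$.

\medskip\noindent
\emph{(v) Energy estimate.}
Fix $\mu$ and $i$, and put $E=W(b,z)-w_{\mu,i}(b)$. At each time use (b) with the least dyadic $\rho\ge\max\{r,\|z\|\}$ and the least dyadic $A\ge\max\{|E|,r^2/T\}$. Together with~\eqref{eq:normal}, this yields
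\begin{equation}
E'\le-\|G\|^2+4\omega\bigl(|E|+r^2/T\bigr)+5\omega\,(r+\|z\|)\,\|G\| .
\label{eq:energy}
\end{equation}
Let $t_1\le t_2$ lie in $I$, with $\|z(t_1)\|\le2r$ and $|E(t_1)|,|E(t_2)|\le A_0$, where $A_0\ge r^2/|I|$. We claim that
\begin{equation}
\Gamma^2:=\int_{t_1}^{t_2}\|G\|^2\,dt\le25A_0 .
\label{eq:dissipation}
\end{equation}
The curve may move far from $Z$ between $t_1$ and $t_2$. However, \eqref{eq:window} and~\eqref{eq:normal} show that $z_*=\max_{[t_1,t_2]}(r+\|z\|)$ satisfies $z_*\le3r+|I|^{1/2}\Gamma+\beta z_*$. Thus $z_*\le6r+2|I|^{1/2}\Gamma$. Multiply~\eqref{eq:energy} by the factor $\exp(-4\int_{t_1}^t\omega\operatorname{sgn}E)\in[1/2,2]$ and integrate. The Cauchy--Schwarz inequality gives
\[
\tfrac12\Gamma^2\le3A_0+8\beta A_0+10\beta z_*|I|^{-1/2}\Gamma\le4A_0+60\beta A_0^{1/2}\Gamma+20\beta\Gamma^2 .
\]
As $\beta\le1/100$, this implies~\eqref{eq:dissipation}.

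For dyadic $\mu\in[r/|I|,2^{D+2}]$ let $I_\mu=\{t\in I:\|z\|\le2r,\ \|G\|\le\mu\}$. For each $i$, apply~\eqref{eq:dissipation} between the first and the last time in $I_\mu$ at which $|W-w_{\mu,i}|\le Mr\mu$. By Lemma~\ref{lem:sard} we obtain, with a moderate $M_1$:
\begin{equation}
I_\mu\text{ is covered by at most $M_1$ intervals, on each of which }\int\|G\|^2\le M_1r\mu .
\label{eq:cover}
\end{equation}
Splitting according to the dyadic size of $\|G\|\le2^D$ then gives, with a moderate $M_2$,
\begin{equation}
\int_{I\cap\{\|z\|\le2r\}}\|G\|\le2r+\sum_\mu\frac2\mu\int_{I_\mu}\|G\|^2\le M_2r .
\label{eq:length}
\end{equation}

\medskip\noindent
\emph{(vi) Counting.}
Call an interval $I'$ obtained from $I$ by repeated bisection \emph{bad} if $|I'|\int_{I'}g^2>1$. A bad interval has length $\tau>2^{-D}r$, so moderately many lengths occur. Fix $\tau$ and take the dyadic $\mu\in[r/\tau,2r/\tau)$.

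A bad interval has $\int_{I'}\|G\|^2>r\mu/2$. Hence each interval in~\eqref{eq:cover} meets at most $2M_1+4$ bad intervals of length $\tau$. Now let $I'$ be bad and disjoint from $I_\mu$. It contains a time with $\|z\|\le r$. If $\|z\|\le2r$ throughout $I'$, then $\int_{I'}\|G\|\ge\mu\tau\ge r$. Otherwise $\|z\|$ crosses $[r,2r]$ within $I'$, and~\eqref{eq:normal} gives $\int_{I'\cap\{\|z\|\le2r\}}\|G\|\ge r-3\beta r\ge r/2$. By~\eqref{eq:length}, there are at most $2M_2$ such intervals.

So there are moderately many bad intervals in total. Bisecting $I$ until no interval is bad shows that $\cN(g)$ is moderate. This proves $(P_m)$. The induction has $n$ stages, so the final exponent depends only on $n$.
\end{proof}

\section{Simulation of the optimiser}

We now pass from few oscillations to analyticity in complex time, and from there to a step count.

\subsection{Analysis in complex time.}

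Let $K\subset\R^n$ be compact and nonempty, and let $\sigma\in(0,1]$. Denote by $\mathcal U$ the open $\sigma$-neighbourhood of $K$ in $\mathbb C^n$, and by $K^+$ the closed $\sigma/4$-neighbourhood of $K$ in $\R^n$.

\begin{assumption}\label{ass:analytic}
The set $K^+$ lies in the unit ball. The function $V$ is holomorphic on $\mathcal U$, real on real points, and $\|\nabla V\|\le1$ on $\mathcal U$.
\end{assumption}

Any function that is real analytic near a compact set satisfies this after a dilation of $\theta$ and a constant change of the time unit.

\begin{assumption}\label{ass:approx}
There is $d\ge1$ such that, for every integer $s\ge1$, some real polynomial $V_s$ of degree at most $ds$ satisfies $\|\nabla V-\nabla V_s\|\le e^{-s}$ on $\mathcal U$.
\end{assumption}

This only serves to define $d$. For a polynomial, $d$ can be its degree. In general, a function holomorphic near a polynomially convex compact set is approximated on it by polynomials at a geometric rate~\cite{Sic}. Real compact sets have arbitrarily small polynomially convex neighbourhoods. So Assumption~\ref{ass:approx} always holds after decreasing $\sigma$.

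From now on, $C$ and $T_0$ may depend on $n$ and $\sigma$, while $c$ still depends only on $n$. For a solution of~\eqref{eq:flow}, let $R(t)$ be the supremum of the radii of discs about $t$ on which the solution is holomorphic and stays within $\sigma/2$ of $\theta(t)$.

\begin{theorem}\label{thm:radius}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:approx} hold, and let $T\ge2$. Every solution $\theta:[0,T]\to K$ of~\eqref{eq:flow} satisfies
\[
\int_0^T\frac{dt}{R(t)}\le C\,(d+\log T)^c .
\]
More precisely, $[0,T]$ can be split into at most $C(d+\log T)^c$ intervals $I$ such that $R\ge|I|$ at the midpoint of each.
\end{theorem}

For the numerical method we need a version for approximate trajectories. Put
\[
\delta_*=\exp(-\log^3T),\qquad\Delta(t_0,h)=\{t\in\mathbb C:|\operatorname{Re}t-t_0|+|\operatorname{Im}t|\le h\}.
\]
The square $\Delta(t_0,h)$ contains the disc of radius $h/\sqrt2$ about $t_0$.

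\begin{proposition}\label{prop:shadow}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:approx} hold. Let $T\ge T_0$ and $0<T'\le T$, and let $\theta:[0,T']\to K^+$ satisfy $\dft(\theta)\le\delta_*$. There are a set $\Sigma\supset\{0,T'\}$ and a number $M\ge4$, with $|\Sigma|,M\le C(d+\log T)^c$, such that the following holds.

Let $t_0\in[0,T']$ and $0<Mh\le\dist(t_0,\Sigma)$. Let $\hat\theta$ be a real Lipschitz curve on $[t_0-h,t_0+h]$ with $\|\hat\theta-\theta\|\le\delta_*$. Then~\eqref{eq:flow} has a solution $\Theta$, continuous on $\Delta(t_0,h)$, holomorphic inside and real for real $t$, with
\[
\sup_{\Delta(t_0,h)}\|\Theta-\theta(t_0)\|\le\frac\sigma{200},\qquad\sup_{[t_0-h,t_0+h]}\|\Theta-\hat\theta\|\le Ch\dft(\hat\theta).
\]
\end{proposition}

\begin{proof}
Put $k=\lceil\log T\rceil$ and $\tilde V=V_s$ with $s=\lceil\log^3T\rceil$. Note that $1/k!$ decays faster than every power of $T$. The word moderate now refers to $D=Cd\log^4T$. With respect to $\tilde V$, the defect of $\theta$ is at most $2\delta_*$. By polynomial growth, $\|\nabla\tilde V\|\le2^D$ on the unit ball. So Assumption~\ref{ass:poly} holds for $\tilde V$ with $r_0=2T\delta_*$.

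\medskip\noindent
\emph{(i) A smooth substitute for $\theta$.}
Define polynomial maps by $v_0(y)=y$ and $v_{j+1}=-\nabla v_j\,\nabla\tilde V$. They are the time derivatives of the flow of $-\nabla\tilde V$. Cauchy's estimates give $\|v_j\|,\|\nabla v_j\|\le(Ck)^k$ on $K^+$ for $j\le k$. Hence
\[
\|(v_j\circ\theta)'-v_{j+1}\circ\theta\|\le2(Ck)^k\delta_*\qquad(j<k).
\]
Let $Y$ be the $C^k$ curve with $Y^{(k)}=v_k\circ\theta$ and $Y^{(j)}(0)=v_j(\theta(0))$ for $j<k$. Repeated integration shows that $\|Y-\theta\|\le2k(CkT)^k\delta_*\le1/k!$ for $T\ge T_0$. In particular $\|Y\|\le2$.

\medskip\noindent
\emph{(ii) Few polynomial pieces.}
Call an interval of length $\tau$, obtained from $[0,T']$ by repeated bisection, bad if $|Y_i^{(k)}|\ge2\tau^{-k}$ somewhere on it for some coordinate $i$. This requires $\tau\ge1/(Ck)$, so $O(\log T)$ lengths occur.

Fix $\tau$ and $i$, and put $\varphi=\tau^kv_{k,i}/2$. On $K^+$ we have $\|\nabla\varphi\|\le(CkT)^k<1/r_0$. Apply Theorem~\ref{thm:variation} on $O=\{|\varphi|<1,\ \|\nabla\varphi\|<1/r_0\}$. Consider the components of $\{t:|\varphi(\theta(t))|>1/2\}$ on which $|\varphi\circ\theta|$ reaches $1$. Each of them, unless it is all of $[0,T']$, contributes at least $1/2$ to the variation. So there are moderately many.

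On such a component $|Y_i^{(k)}|>\tau^{-k}$. If its length is $L$, a $k$-th finite difference gives $(L/k)^k\tau^{-k}\le2^{k+1}$, so $L\le4k\tau$. Hence there are moderately many bad intervals. Bisect until none is left. This produces moderately many intervals, on each of which a Taylor polynomial $p$ of $Y$, of degree less than $k$, satisfies
\begin{equation}
\|\theta-p\|\le\varepsilon_1:=C/k!\,.
\label{eq:coarse}
\end{equation}

\medskip\noindent
\emph{(iii) Estimates on complex discs.}
For each piece, $\nabla^2\tilde V(p(t))$ is a real symmetric matrix polynomial of moderate degree. Choose semialgebraically an orthogonal matrix $U(t)$ and eigenvalues $\mu_j(t)$ with
\[
U^{-1}\,\nabla^2\tilde V(p)\,U=\operatorname{diag}(\mu_1,\dots,\mu_n).
\]
Let $\Sigma$ consist of the endpoints of all pieces and the points given by Lemma~\ref{lem:algebraic} for all $\mu_j$ and all entries of $U$.

Let $\rho=\dist(t_0,\Sigma)\ge Mh$. The interval $[t_0-\rho,t_0+\rho]$ lies in one piece, and $\|p\|\le2$ on it. By Bernstein's growth estimate, $\|p\|\le C$ on the disc $|t-t_0|\le\rho/k$. Take $M$ moderate but sufficiently large. Then Cauchy's estimate and Lemma~\ref{lem:algebraic} give, for $|t-t_0|\le4h$,
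\begin{equation}
\|p(t)-p(t_0)\|\le\frac\sigma{1000},\qquad\|U^{\pm1}\|\le2,\qquad h\|U'\|\le\frac1{100n},\qquad|\mu_j(t)-\mu_j(t_0)|\le\frac{|\mu_j(t_0)|}{2}.
\label{eq:discs}
\end{equation}
The residual $e_p=p'+\nabla V(p)$ has the primitive $p(t)-p(t_0)+\int_{t_0}^t\nabla V(p)$. This primitive is at most $CT$ on the disc. By~\eqref{eq:coarse} and the bound on $\dft(\theta)$, it is at most $CT\varepsilon_1$ on the real diameter. The two-constants theorem, applied in both half-discs, bounds it by $CT\varepsilon_1^{a}$ for $|t-t_0|\le2h$, with an absolute constant $a>0$. Cauchy's estimate now gives $h\|e_p\|\le T^{-3}$ on $\Delta=\Delta(t_0,h)$.

\medskip\noindent
\emph{(iv) An exact solution.}
With $\Theta=p+Uw$, equation~\eqref{eq:flow} becomes $w_j'=-\mu_jw_j+\Phi_j(t,w)$, where
\[
\Phi(t,w)=-U^{-1}\Bigl(e_p+U'w+\nabla V(p+Uw)-\nabla V(p)-\nabla^2\tilde V(p)\,Uw\Bigr).
\]
Use the maximum norm for $w$, and restrict to $\|w\|_\infty\le T^{-2}$. The Lipschitz constant of $h\Phi$ in $w$ is at most $1/50+CT(T^{-2}+\delta_*)\le1/4$. Moreover $h\|\Phi(t,0)\|_\infty\le2T^{-3}$.

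As in the asymptotic theory of linear ODEs~\cite{Was}, we integrate each mode in the direction in which it does not grow. Put $t_j=t_0-h$ if $\mu_j(t_0)\ge0$, and $t_j=t_0+h$ otherwise. A segment from $t_j$ to a point of $\Delta$ has length at most $2h$ and makes an angle of at most $\pi/4$ with the real axis. By~\eqref{eq:discs}, $\operatorname{Re}(\mu_j\,dt)\ge0$ along it. Let $\hat w=U^{-1}(\hat\theta-p)$ on the real diagonal of $\Delta$, so that $\|\hat w\|_\infty\le T^{-3}$. Consider
\begin{equation}
w_j(t)=e^{-\int_{t_j}^t\mu_j}\,\hat w_j(t_j)+\int_{t_j}^te^{-\int_u^t\mu_j}\,\Phi_j(u,w(u))\,du .
\label{eq:fixed}
\end{equation}
All exponential factors have modulus at most one. Take the space of functions that are continuous on $\Delta$, holomorphic inside, real on the real diagonal and bounded by $T^{-2}$. The right side of~\eqref{eq:fixed} maps this space into itself and contracts by the factor $1/2$. Its fixed point defines $\Theta$. The first asserted bound follows from~\eqref{eq:coarse} and~\eqref{eq:discs}.

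On the real diagonal, $\hat w$ satisfies~\eqref{eq:fixed} with $U^{-1}(\hat\theta'+\nabla V(\hat\theta))$ added to $\Phi$. Subtracting gives $\sup\|w-\hat w\|_\infty\le\frac12\sup\|w-\hat w\|_\infty+4h\dft(\hat\theta)$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Since $\|\nabla V\|\le1$, we have $R\ge\sigma/2$, which settles the case $T<T_0$. Otherwise apply Proposition~\ref{prop:shadow} with $\hat\theta=\theta$. The defect vanishes, so $\Theta$ extends $\theta$, and
\[
R(t)\ge\max\{\sigma/2,\ \dist(t,\Sigma)/(2M)\}.
\]
Hence the integral is at most $CM|\Sigma|\log T$. For the partition, bisect every interval whose length exceeds this lower bound at its midpoint. At most $(4M+1)|\Sigma|$ intervals of each length are bisected, and $O(\log T)$ lengths occur.
\end{proof}

\subsection{Implicit variable-order method.}\label{sec:method}

A large radius of analyticity does not make explicit Taylor steps usable, because rounding errors excite fast modes. We therefore let each step move first to a nearby trajectory whose derivatives are small. This combines implicit Taylor methods~\cite{KC} with the bounded derivative principle~\cite{Kre,GKKZ}.

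Write the solution of~\eqref{eq:flow} through $\xi$ as $\sum_ja_j(\xi)s^j$. Thus $a_0(\xi)=\xi$ and $(j+1)a_{j+1}=-\nabla a_j\,\nabla V$. Given $T\ge T_0$ and $\varepsilon\in(0,1)$, let $\delta$ be a dyadic number between $\frac14\min\{\varepsilon,\delta_*\}$ and $\min\{\varepsilon,\delta_*\}$. The available step lengths are $h_i=2^i\sigma/100$ for $0\le i\le i_*$, where $i_*$ is maximal with $h_{i_*}\le T$. In step $\nu=1,2,\dots$ we use the tolerances and the order
\[
\delta_{\nu,i}=\delta\,T^{2(i-\nu(i_*+1))},\qquad k_\nu=\min\{k:(5/6)^k\le\delta_{\nu+1,0}\}.
\]
Within one step, doubling the length multiplies the tolerance by $T^2$. All tolerances of later steps are smaller than all tolerances of the present one.

Start at $t_1=0$ with $\theta_1\in K$. In step $\nu$, put $P_\xi(s)=\sum_{j\le k_\nu}a_j(\xi)s^j$. Call $h_i$ \emph{admissible} if some $\xi\in\R^n$ satisfies
\begin{equation}
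\|\xi-\theta_\nu\|\le\frac\sigma2,\qquad\|a_j(\xi)\|\Bigl(\frac{2h_i}3\Bigr)^j\le\frac\sigma{100}\quad(1\le j\le k_\nu),\qquad\|P_\xi(-h_i/2)-\theta_\nu\|\le\delta_{\nu,i}.
\label{eq:admissible}
\end{equation}
Let $H_\nu$ be the largest admissible length, and let $\xi_\nu$ be any corresponding point. Put
\[
t_{\nu+1}=t_\nu+H_\nu,\qquad p_\nu(t)=P_{\xi_\nu}(t-t_\nu-H_\nu/2),\qquad\theta_{\nu+1}=p_\nu(t_{\nu+1}).
\]
The output on $[t_\nu,t_{\nu+1}]$ is
\[
\tilde\theta(t)=p_\nu(t)+\frac{t_{\nu+1}-t}{H_\nu}\bigl(\theta_\nu-p_\nu(t_\nu)\bigr).
\]
The method stops as soon as $t_{\nu+1}\ge T$ or $\theta_{\nu+1}\notin K$. Whatever the order, \eqref{eq:admissible} has only $n$ unknowns.

\subsection{Analysis of the method.}

\begin{theorem}\label{thm:steps}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:approx} hold, and let $T\ge T_0$. The method is well defined and stops after at most $C(d+\log T)^c$ steps, for every $\varepsilon\in(0,1)$ and every starting point in $K$. Its output is a continuous piecewise polynomial curve with $\tilde\theta(0)=\theta_1$ and $\dft(\tilde\theta)\le\varepsilon$. The degree is at most $C\log(1/\varepsilon)+C(d+\log T)^c$.
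\end{theorem}

\begin{proof}
\emph{(i) The shortest step is admissible.}
Let $\xi$ be the value at time $h_0/2$ of the exact solution starting at $\theta_\nu$. Its speed is at most one, so it stays within $\sigma/100$ of $\xi$ on the complex disc of radius $2h_0/3$. Cauchy's estimates give the middle condition in~\eqref{eq:admissible}. The truncation error at $-h_0/2$ is at most $(3/4)^{k_\nu}\le\delta_{\nu,0}$. In particular, the method stops after finitely many steps.

\medskip\noindent
\emph{(ii) The defect.}
Let $H_\nu=h_i$. For complex $|s|\le3h_i/5$, condition~\eqref{eq:admissible} gives $\|P_{\xi_\nu}(s)-\xi_\nu\|\le0.09\sigma$ and $\|P'_{\xi_\nu}(s)\|\le150$. The residual $P'_{\xi_\nu}+\nabla V(P_{\xi_\nu})$ is therefore holomorphic and at most $151$ on this disc. It vanishes to order $k_\nu$ at $0$. By Schwarz's lemma, on $[t_\nu,t_{\nu+1}]$,
\begin{equation}
\dft(p_\nu)\le151\,\delta_{\nu+1,0},\qquad\text{and hence}\qquad\dft(\tilde\theta)\le C\delta_{\nu,i}\le\delta .
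\label{eq:defects}
\end{equation}
Also $\|\tilde\theta-\theta_\nu\|\le0.18\sigma+\delta$ on this interval, so $\tilde\theta$ stays in $K^+$.

\medskip\noindent
\emph{(iii) Steps grow away from $\Sigma$.}
Let $T'$ be the smaller of $T$ and the final time. Apply Proposition~\ref{prop:shadow} to the computed curve $\tilde\theta$ on $[0,T']$. We claim that every step $\nu\ge2$ satisfies
\begin{equation}
H_\nu\ge2H_{\nu-1}\qquad\text{or}\qquad\dist(t_\nu,\Sigma)<(2M+1)H_\nu .
\label{eq:alternative}
\end{equation}
Suppose that both fail, and write $H=H_\nu=h_i$. Then $H\le H_{\nu-1}$. As $T'\in\Sigma$, we also have $t_\nu+3H\le T'$ and $i<i_*$. Define
\[
\hat\theta=p_{\nu-1}\ \text{ on }[t_\nu-H,t_\nu],\qquad\hat\theta=\tilde\theta\ \text{ on }[t_\nu,t_\nu+3H].
\]
This curve is continuous and lies within $\delta_*$ of $\tilde\theta$. By~\eqref{eq:defects} and the ordering of the tolerances, $\dft(\hat\theta)\le C\delta_{\nu,i}$.

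The proposition gives an exact solution $\Theta$ on $\Delta(t_\nu+H,2H)$. This square contains the disc of radius $4H/3=2h_{i+1}/3$ about its centre. Put $\xi=\Theta(t_\nu+H)$. Then $\|\Theta-\xi\|\le\sigma/100$ on the square, so Cauchy's estimates give the middle condition of~\eqref{eq:admissible} for $h_{i+1}$. Moreover,
\[
\|P_\xi(-H)-\theta_\nu\|\le(3/4)^{k_\nu}+\|\Theta(t_\nu)-\hat\theta(t_\nu)\|\le CT\delta_{\nu,i}\le\delta_{\nu,i+1},
\]
and $\|\xi-\theta_\nu\|\le\sigma/100+\delta\le\sigma/2$. So $h_{i+1}$ is admissible, contrary to the choice of $H_\nu$. This proves~\eqref{eq:alternative}.

\medskip\noindent
\emph{(iv) Counting.}
For each length $h_i$ and each point of $\Sigma$, at most $4M+3$ steps satisfy the second alternative in~\eqref{eq:alternative}. At most $i_*$ consecutive steps satisfy the first. The number of steps is therefore at most $CM|\Sigma|(i_*+1)^2$. The bound on the degree follows from the definition of $k_\nu$.
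\end{proof}

The stopping criterion of~\cite{FTH} asks for a small velocity. It is met after polylogarithmically many steps, however degenerate the critical points are.

\begin{corollary}\label{cor:tol}
Let Assumptions~\ref{ass:analytic} and~\ref{ass:approx} hold, let $\TOL>0$ be sufficiently small, and take $T=\TOL^{-2}$. Within $C(d+\log(1/\TOL))^c$ steps, the method either leaves $K$ or produces a point $\xi_\nu$ with $\|\nabla V(\xi_\nu)\|\le\TOL$.
\end{corollary}
\begin{proof}
For small $\TOL$, the number of steps is at most $1/\TOL$. If time $T$ is reached, some step has $H_\nu\ge1/\TOL$. Since $a_1=-\nabla V$, condition~\eqref{eq:admissible} gives $\|\nabla V(\xi_\nu)\|\le1/H_\nu$.
\end{proof}

For polynomial objectives, the work inside the implicit steps can be bounded as well.

\begin{corollary}\label{cor:bit}
Fix $n$. Let $V$ be a rational polynomial of degree $d$, let $\theta_1$ be a rational point of the unit ball, and let $T\ge1$ and $\varepsilon>0$ be rational. In time polynomial in $d$ and the binary length of these data, one can compute a continuous piecewise polynomial curve $\tilde\theta:[0,T']\to\R^n$ with $\tilde\theta(0)=\theta_1$ and $\dft(\tilde\theta)\le\varepsilon$, such that $T'=T$ or $\tilde\theta(T')$ lies outside the unit ball. If $V$ is convex, the curve can also be required to lie within $\varepsilon$ of the exact solution.
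\end{corollary}
\begin{proof}
Dilate so that $K$ is the ball of radius $1/2$, and take $\sigma=1$. Divide $V$ by an integer bound for its gradient on $\mathcal U$, and adjust $T$ and $\varepsilon$ accordingly. All bit lengths remain polynomial. We may increase $T$ to an integer at least $T_0$ and truncate the output.

By Theorem~\ref{thm:steps}, the number of steps and the orders are polynomially bounded. Thus~\eqref{eq:admissible} is a system of inequalities in $n$ variables, whose number, degrees and coefficient lengths are polynomially bounded. For fixed $n$, one can decide such a system, compute an algebraic sample point and approximate that point in polynomial time~\cite[Chapters 11 and 13]{BPR}. After each step, round the coefficients of $p_\nu$, in the variable $(t-t_\nu)/H_\nu$, so that its $C^1$ norm changes by at most $\delta_{\nu+1,0}$. This keeps the length of $\theta_{\nu+1}$ polynomial. It changes only the constants in~\eqref{eq:defects}, so the proof of Theorem~\ref{thm:steps} still applies.

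If $V$ is convex, monotonicity of $\nabla V$ gives $\|\tilde\theta(t)-\theta(t)\|\le t\dft(\tilde\theta)$. It then suffices to replace $\varepsilon$ by $\varepsilon/T$.
\end{proof}

\subsection{Analysis of the retraction.}

We return to the full system~\eqref{eq:optimiser}.

\begin{assumption}\label{ass:model}
The map $x_s$ is real analytic near the compact set $K$, and $f$ and $J$ are real analytic near its graph. Moreover $f(\theta,x_s(\theta))=0$, and all eigenvalues of $\nabla_xf(\theta,x_s(\theta))$ have negative real part.
\end{assumption}

The reduced objective $V$ is then analytic near $K$, and its derivatives follow from those of $f$ and $J$ by implicit differentiation. If $\tilde\theta$ is the output of the method, then $(\tilde\theta,x_s(\tilde\theta))$ solves~\eqref{eq:optimiser} up to a residual $O(\varepsilon)$ for every $\lambda$. A start off the manifold adds an initial layer, whose cost does not grow with $\lambda$.

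\begin{theorem}\label{thm:retraction}
Let Assumption~\ref{ass:model} hold. There are $\lambda_0,\eta,C_0>0$, depending only on $f$, $J$, $x_s$ and $K$, with the following property. Let $\lambda\ge\lambda_0$, $T\ge2$ and $0<\varepsilon\le1/2$. Let $(\theta,x)$ solve~\eqref{eq:optimiser} on $[0,T]$, with $\theta(t)\in K$ and $\|x(0)-x_s(\theta(0))\|\le\eta$. Then $(\theta,x)$ lies within $\varepsilon$ of a piecewise polynomial of degree at most $C_0\log(1/\varepsilon)$ with at most
\[
C_0\bigl(\log^cT+\log(1/\varepsilon)\bigr)
\]
pieces. The exponent $c$ depends only on the number of parameters.
\end{theorem}

\begin{proof}
In this proof, constants may depend on the model. The normalisation in Assumption~\ref{ass:analytic} affects only these constants, and we take $\sigma$ so small that $x_s$ is bounded and holomorphic on $\mathcal U$. In the choice of tolerances we replace $T$ by a large constant if it is smaller than that constant.

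Near the manifold, the residual $y=f(\theta,x)$ is comparable in norm to $x-x_s(\theta)$. As observed in~\cite{PBD}, it obeys $y'=\lambda\,\nabla_xf\,y$. Let $A(\theta)=\nabla_xf(\theta,x_s(\theta))$, and let $P(\theta)$ solve $A^TP+PA=-\mathrm{Id}$. Since $\theta'$ is bounded independently of $\lambda$,
\[
(y^TPy)'\le(C-\lambda/2)\|y\|^2
\]
near the manifold. For small $\eta$ and large $\lambda_0\ge1$, the solution therefore stays there, and $\|x-x_s(\theta)\|\le Ce^{-\lambda t/C}$.

Put $\delta=\min\{\delta_*,\varepsilon/T^2\}$ and $t_*=C\lambda^{-1}\log(1/\delta)$. In the time variable $\lambda t$, the vector field of~\eqref{eq:optimiser} is holomorphic and uniformly bounded on a fixed complex neighbourhood of the manifold over $K$. Hence $[0,t_*]\cap[0,T]$ is covered by $C\log(1/\delta)$ intervals, on each of which the Taylor polynomials of degree $j$ have error at most $C2^{-j}$.

On $[t_*,T]$ we have $\|x-x_s(\theta)\|\le\delta$ and $\dft(\theta)\le\delta$. Apply Proposition~\ref{prop:shadow} there. Bisect until each interval $I$ has $|I|\le\sigma/2$ or has its midpoint at distance at least $2M|I|$ from $\Sigma$. This gives $O(\log^cT)$ intervals. Each carries an exact solution $\Theta$ of~\eqref{eq:flow}, holomorphic with values in $\mathcal U$ on the disc of radius $|I|$ about the midpoint, with $\|\Theta-\theta\|\le CT\delta$ on $I$. For short intervals this follows from Gronwall's inequality, and for the others from the proposition. The Taylor polynomials of $(\Theta,x_s(\Theta))$ give the required approximation.
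\end{proof}

\section{Example 1: Conversion reactions with a degenerate optimum}

Consider the chain $A\rightleftarrows B\rightleftarrows C$ with both forward rate constants equal to $\theta>0$ and both backward rate constants equal to one. The stationary fraction of $B$ is $\theta/(1+\theta+\theta^2)$. If the value $1/3$ is observed, the least squares objective is
\[
V(\theta)=\frac{(\theta-1)^4}{18\,(1+\theta+\theta^2)^2}.
\]
For $\theta(0)\ne1$, the flow satisfies $|\theta(t)-1|\asymp t^{-1/2}$ and $|V'(\theta(t))|\asymp t^{-3/2}$. Any integrator with bounded step length therefore needs at least a constant multiple of $\TOL^{-2/3}$ steps to reach the time at which this trajectory meets the stopping criterion. Corollary~\ref{cor:tol} gives a polylogarithmic number.

The example also shows that Theorem~\ref{thm:radius} cannot hold with $c<1$. Choose $\sigma<|\theta(0)-1|$, in the normalised units. For large $t$ we have $|\theta(0)-\theta(t)|>\sigma/2$, so $R(t)\le t$. Hence $\int_0^Tdt/R(t)\ge\log T-O(1)$.

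\section{Example 2: Descent without gradient structure}

Identify $\R^2$ with $\mathbb C$, let $V(\theta)=|\theta|^4/4$, and add a rotation to the gradient flow:
\[
\theta'=-|\theta|^2\theta+i\theta,\qquad\theta(0)=1 .
\]
The objective decreases exactly as it does along~\eqref{eq:flow}, and $\theta(t)=(1+2t)^{-1/2}e^{it}$ converges to the minimiser. Suppose that a piecewise polynomial with $N$ pieces of degree $k$ approximates this solution on $[0,T]$ with error less than $(1+2T)^{-1/2}$. Its real part alternates in sign at the multiples of $\pi$, so each piece contains at most $k+1$ of them. Thus $N(k+1)\ge T/\pi$. Analyticity, convergence and descent together do not imply polylogarithmic cost. The gradient structure enters our proof in the normal equation~\eqref{eq:normal} and in the symmetry of the Hessian.

\section{Discussion and Outlook}

The approach of~\cite{FTH} relies on the ability of an adaptive solver to take very long steps. We have shown that, for analytic objectives on compact sets, such steps always exist and that one method always finds them. In fixed dimension, degenerate minima, continua of minimisers, saddle passages and nested slow valleys together cost only a power of $\log T$. This covers, on compact parameter sets, the non-identifiable model of NGF-induced Erk activation in~\cite{FTH}, which lies outside the convergence theorem of that paper.

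The results have clear limits. The exponent $c$ comes from repeated quantifier elimination, and we have not estimated its growth with $n$. The method of Section~\ref{sec:method} needs increasing order and precision, and we make no claim about the step control of fixed-order codes such as \texttt{ode15s}. For a fixed degree $k$, Theorem~\ref{thm:radius} does imply that an $\varepsilon$-accurate approximation with $O(\varepsilon^{-1/(k+1)}\log^cT)$ pieces exists. For nonconvex objectives, the algorithm controls the backward error, so near a saddle the computed curve may enter a different basin than the exact one.

It remains open whether the exponent can be chosen independently of $n$, and whether the systems~\eqref{eq:admissible} can be solved by a few Newton iterations. We have also not treated Newton-type flows with a variable metric, or parameters that drift to infinity.

\end{document}
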